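# The Exact Memory–Communication Trade-off in Continual Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual federated learning (CFL) has two scarce resources: the memory each client keeps about past tasks, and the communication rounds spent on the new task. We determine how they trade off. Suppose that $N$ clients each have room for $m$ examples and communicate for $T$ rounds. For smooth non-convex losses, identical clients and enough local steps, the minimax squared gradient norm is $\Theta\big(L\Delta/\sqrt{m\min\{N,T^2\}}\big)$. Thus $T$ rounds can exploit the memory of only $T^2$ clients. The lower bound is information-theoretic in the memory: clients may store any function of the past data, so it also covers selected, distilled, generative and coded replay. It is attained by replaying each stored example once. We extend the rate, up to universal constants, to heterogeneous clients and limited local steps. For convex tasks with a common solution we prove the same law up to logarithms. Consequently, CFL is strictly harder than both federated learning and centralized continual learning.

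## 1 INTRODUCTION

In continual federated learning, clients receive a sequence of tasks and must maintain a shared model that performs well on all of them. Old data cannot be kept in full, so each client retains a small replay buffer. Keshri, Shah and Prasad (2025) gave a convergence analysis for this setting. Their method, C-FLAG, combines one gradient step on the buffers with $E$ drift-corrected local steps on the current task. The buffer size does not appear explicitly in their rates, which leaves open what a given amount of memory is worth.

The answer is simple when only one resource is limited. If identical clients can keep all their data, they do not need to communicate. If communication is free, $N$ buffers of size $m$ act as one buffer of size $Nm$. One might hope for both benefits at once, especially if clients can coordinate what they store and can replace raw examples by better summaries. We show that no way of storing the past achieves this.

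**Contributions:**

- We prove that the minimax squared gradient norm of smooth non-convex CFL is, up to universal constants,
$$
\Psi=\frac{L\Delta}{\sqrt{Nm}}+\frac{\Delta}{T}\left(\frac{L}{\sqrt m}+\frac LE+\delta\right),\tag{1}
$$
where $\delta$ measures client heterogeneity. The upper bound needs only $m\gtrsim\log N$.
- Our main step is the lower bound $L\Delta/(\sqrt m\,T)$. It holds for identical clients, any number of clients and local steps, and arbitrary memory contents. It holds even if the server keeps all past data and rewrites every client's memory in every round.
- For convex tasks with a common minimizer, we show that the minimax excess loss is $LR^2/(m\min\{N,T^2\})$ up to logarithmic factors.

To our knowledge, these are the first round lower bounds for CFL that allow arbitrary summaries of past tasks.

## 2 PROBLEM FORMULATION

An example is a string $z\in\{0,1\}^b$, and $\ell(x,z)$ is a publicly known loss on models $x\in\mathbb R^d$. Client $i$ has a finite dataset $\mathcal P^i$ from past tasks, with average loss $f_i$, and a current task with loss $g_i$. The goal is to minimize the joint objective
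$$
h=f+g,\qquad f=\frac1N\sum_{i=1}^N f_i,\qquad g=\frac1N\sum_{i=1}^N g_i .
$$
Write $h_i=f_i+g_i$. Training starts at $x_0=0$, and the server knows $\nabla f(x_0)$. This vector is zero when $x_0$ solves the past tasks, as it does in all our hard instances.

Let $M=mb+\beta d$. The first term is the space taken by $m$ examples. The second allows any fixed number of model-sized vectors at any fixed precision. A *CFL algorithm* has three stages.

1. **Storage.** The server and each client keep $M$ bits, which may be arbitrary functions of all the past datasets. The past data are then deleted.
2. **Training.** At the start of each of $T$ rounds, each client's state is an $M$-bit string. It may be any function of all stored information and of everything any client has observed so far. Within the round, client $i$ has unlimited computation and workspace. It may make $E$ adaptive queries, each returning $g_i(x)$ and $\nabla g_i(x)$.
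3. **Output.** The model $\hat x$ is any function of the stored information and all observations.

All parties share unlimited random bits, independent of the data. The model is generous so that the lower bounds apply widely. Our algorithms use much less: examples never leave their client, and only a few vectors are exchanged per round.

## 3 REPLAY-ONCE ALGORITHM

A buffer gradient is unbiased at a fixed model, but not at a model trained on that buffer. Replay-Once therefore uses each stored example in only one gradient difference. For a batch $B$, define
$$
\mathsf D_B(x,y)=\frac1{|B|}\sum_{z\in B}\big(\nabla\ell(x,z)-\nabla\ell(y,z)\big).
$$
With $L/0=\infty$, set
$$
S=\min\Big\{E,\Big\lfloor\tfrac{\sqrt m}2\Big\rfloor,\Big\lceil \tfrac L\delta\Big\rceil\Big\},\qquad
K=\min\Big\{\Big\lfloor \tfrac T2\Big\rfloor,\Big\lfloor\tfrac{\sqrt{Nm}}{2S}\Big\rfloor\Big\},\qquad \gamma=\frac1{5L}.
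$$

**Algorithm 1: Replay-Once**

*Storage.* For $k=0,\dots,K-1$, let $i_k=1+(k\bmod N)$ and draw the following independently.

- A tracking batch $B_k$ of $KS^2$ examples. Each is a uniform past example of a uniformly chosen client, and that client stores it.
- Local batches $B_{k,1},\dots,B_{k,S-1}$, each of $S$ uniform examples from $\mathcal P^{i_k}$. Client $i_k$ stores them.

If some client would hold more than $m$ examples, output $x_0$.

*Training.* For $k=0,\dots,K-1$:

1. **Aggregation round.** The server obtains $\nabla g(x_k)$ and $a_k$, where $a_0=\nabla f(x_0)$ and $a_k=a_{k-1}+\mathsf D_{B_k}(x_k,x_{k-1})$.
2. **Local round.** Client $i=i_k$ starts from $y_{k,0}=x_k$ and $v_{k,0}=a_k+\nabla g(x_k)$. For $j=1,\dots,S$ it sets $y_{k,j}=y_{k,j-1}-\gamma v_{k,j-1}$ and, if $j<S$,
$$
v_{k,j}=v_{k,j-1}+\nabla g_i(y_{k,j})-\nabla g_i(y_{k,j-1})+\mathsf D_{B_{k,j}}(y_{k,j},y_{k,j-1}).
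$$
It returns $x_{k+1}=y_{k,S}$.

*Output.* A uniformly random $y_{k,j}$ with $k<K$ and $j<S$.

For a longer task sequence, one can maintain the batches by reservoir sampling, accumulate $\nabla f(x_0)$, and restart from $x_0$ at each task.

## 4 CONVERGENCE ANALYSIS

All proofs are in the supplementary material. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1** (Smoothness). Every $\ell(\cdot,z)$ and every $g_i$ is $L$-smooth.

**Assumption 2** (Initial gap). $h(x_0)-\inf h\le\Delta$.

**Assumption 3** (Heterogeneity). Every $h_i-h$ is $\delta$-smooth, where $0\le\delta\le4L$.

Assumption 3 is automatic for $\delta=4L$. Identical clients satisfy it with $\delta=0$.

**Theorem 1.** *Let $T\ge2$ and $m\ge36\ln(2N)$. Under Assumptions 1–3, Replay-Once satisfies $\mathbb E\|\nabla h(\hat x)\|^2\le120\,\Psi$.*

We also study a setting in which the tasks do not conflict at all.

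**Assumption 4** (Compatible convex tasks). All clients have the same past dataset and the same current loss. All losses are convex. Some $x^*$ with $\|x^*\|\le R$ minimizes $g$ and the loss of every past example.

**Theorem 2.** *Let $E\ge m$. Under Assumptions 1 and 4, an accelerated variant of Replay-Once satisfies*
$$
\mathbb E\,h(\hat x)-\min h\le\frac{960\,LR^2}{m\min\{N,T^2\}}.
$$

In this setting the excess loss also bounds the forgetting $f(\hat x)-\min f$.

Both theorems are stated in exact arithmetic. There is a $\beta_0(N,m)$ such that, for $\beta\ge\beta_0$, rounding the transmitted vectors costs at most a factor of two (Section A.2).

## 5 THE MEMORY–COMMUNICATION TRADE-OFF

A lower bound cannot simply hide information in examples that a client failed to store, because the client may store any summary. We use a past task that encodes a random matrix $W$. The current task repeatedly reveals a random vector $c$, and further progress requires locating $Wc$. The first lemma says that no short summary of $W$ can do this.

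Let $\mathcal Q=\{\pm p^{-1/2}\}^p$ and $c_0=2^{-12}$. Let $W\in\mathbb R^{p\times p}$ have independent uniform entries in $\{\pm p^{-1/2}\}$, with $p$ divisible by 4.

**Lemma 3.** *Fix a family of at most $e^{c_0p^2}$ maps $\Phi:\mathcal Q\to\mathbb R^p$. With probability $1-o(1)$ over $W$ as $p\to\infty$, uniformly over such families, every map in the family satisfies*
$$
\Pr_{c\sim\mathcal Q}\big[\|\Phi(c)-Wc\|\le\tfrac1{64}\big]\le e^{-c_0p}.
$$

We embed $J$ such challenges in a smooth objective. Write $x=(x^1,\dots,x^J)$ with $x^s=(\xi^s,\eta^s)\in\mathbb R^p\times\mathbb R^p$. Put $\theta=2^{-15}$ and $r=2^{-22}$. For $c_1,\dots,c_J\in\mathcal Q$, define the *targets* $o_s=(c_s,\theta Wc_s)$.

Fix a smooth non-increasing $\psi$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. Let $\chi(e)=\psi(\|e\|^2/r^2)$ and $\phi(a)=4+4\sin(a/4)$. The past loss and the *links* of the current loss are
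$$
f^W(x)=\sum_{s=1}^J\Big(\tfrac12\|x^s\|^2-\theta\langle\eta^s,W\xi^s\rangle\Big),\qquad
\lambda_s(x)=-\chi(x^{s-1}-o_{s-1})\,\phi\big(\langle c_s,\xi^s\rangle-1\big).\tag{2}
$$
For $s=1$ the factor $\chi$ is replaced by 1. Link $s$ pulls $\xi^s$ toward $c_s$, and the past loss then pulls $\eta^s$ toward $\theta Wc_s$. Link $s+1$ is invisible until both have nearly arrived.

**Lemma 4.** *Let $W$ be any matrix with $\|W\|\le8$, and let $F=f^W+\sum_s\lambda_s$.*

*(a) Every combination of links with weights in $[0,3]$ is $\Lambda_0$-smooth, for a universal $\Lambda_0\ge1$.*

*(b) $F(0)-\inf F\le8J$.*

*(c) If $\|x^J-o_J\|>r$, then $\|\nabla F(x)\|\ge r/4$.*

The loss $f^W$ can be written as an average of $n$ examples, each $O(\sqrt n)$-smooth and each carrying a $1/n$ fraction of the entries of $W$. Taking $n$ to be a large multiple of $m$ produces the factor $\sqrt m$ below. From now on, $c_*$ and $C_*$ denote positive universal constants.

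**Theorem 5.** *Let $N,m,T,E,\beta$ be any positive integers. In each case below there are $d,b,\ell$ such that every CFL algorithm has an instance with identical clients on which the stated bound holds. This remains true if the server keeps all past data.*

*(i) Under Assumptions 1–3,*
$$
\mathbb E\|\nabla h(\hat x)\|^2\ge c_*\frac{L\Delta}{\sqrt m\,T}.
$$

*(ii) Under Assumptions 1 and 4,*
$$
\mathbb E\,h(\hat x)-\min h\ge c_*\frac{LR^2}{m\,T^2\log^2(2NT)}.
$$

Define the minimax error as the supremum over $(d,b,\ell)$ of the best worst-case expected error of a CFL algorithm. Write $\mathcal E_{\rm nc}$ for the squared gradient norm under Assumptions 1–3, and $\mathcal E_{\rm cvx}$ for the excess loss under Assumptions 1 and 4.

**Theorem 6** (Minimax rates). *Let $\beta\ge\beta_0(N,m)$.*

*(i) If $N,T\ge2$ and $m\ge36\ln(2N)$, then $c_*\Psi\le\mathcal E_{\rm nc}\le C_*\Psi$.*

*(ii) If $E\ge m$, then*
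$$
\frac{c_*LR^2}{m\min\{N,T^2\log^2(2NT)\}}\le\mathcal E_{\rm cvx}\le\frac{C_*LR^2}{m\min\{N,T^2\}}.
$$

Table 1 shows the resulting separation.

**Table 1:** Optimal squared gradient norm for identical clients as $E\to\infty$.

| Setting | Limited resource | Error |
|---|---|---|
| Federated learning | rounds | $0$, after one round |
| Centralized continual learning | total memory $Nm$ | $\Theta(L\Delta/\sqrt{Nm})$ |
| Continual federated learning | both | $\Theta\big(L\Delta/\sqrt{m\min\{N,T^2\}}\big)$ |

Formula (1) has three further worst-case consequences:

- A buffer of size $m$ acts as an unavoidable heterogeneity of size $L/\sqrt m$.
- More than $\sqrt m$ local steps per round gain only a constant factor.
- When the term $L\Delta/(\sqrt m\,T)$ dominates, reducing the rounds by a factor $a$ requires of order $a^2$ times more memory per client. Adding clients does not help.

## 6 RELATED WORKS AND DISCUSSIONS

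**Memory in continual learning:** Knoblauch et al. (2020) and Chen et al. (2022) prove memory requirements for centralized continual learners. Recent CFL methods supplement replay with virtual queues (Shah et al., 2026) or low-rank curvature factors (Xu and Li, 2026). The allowance $\beta d$ in our model covers such additional state.

**Round complexity:** Arjevani and Shamir (2015), Lee et al. (2017), Woodworth et al. (2021) and Patel et al. (2022) prove round lower bounds in which local data are accessed through an oracle or under a span restriction. The terms $\delta\Delta/T$ and $L\Delta/(ET)$ are known in that framework (Patel et al., 2022), and we reprove them for our model. Those arguments do not apply to a learner that has read all the past data and chosen how to encode it. Wang et al. (2017) give algorithms that exchange memory for communication in stochastic convex optimization.

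**Techniques:** Our upper bounds adapt known methods.

- Replay-Once uses the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), arranged as in Murata and Suzuki (2021) and Patel et al. (2022).
- The convex variant follows Allen-Zhu (2017) and Zhou et al. (2018), and treats noise at a common minimizer as Woodworth and Srebro (2021) do.

The lower bounds also draw on earlier ideas.

- Hidden chains come from Woodworth and Srebro (2016) and Carmon et al. (2020).
- Marsden et al. (2022) use robustly independent vectors to prove memory lower bounds, as we do in Lemma 3.
- Chung et al. (2020) alternate an oracle with lookups into a long input to prove round lower bounds for massively parallel computation.

The new step is a smooth embedding of such lookups that gives the exact dependence on $m$ and $T$, with no loss in $N$ or $E$ in the non-convex case.

**Comparison with C-FLAG:** Keshri et al. (2025) state an $O(1/T)$ rate for the objective restricted to the buffers and current data. They state an $O(1/\sqrt T)$ rate for the past loss under additional conditions on the buffer gradients. Theorem 6 concerns the true joint objective. Under smoothness alone, no fixed-memory method converges on it: the error cannot fall below order $L\Delta/\sqrt{Nm}$ in the worst case.

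## 7 CONCLUSIONS AND FUTURE WORK

We determined the minimax rate of smooth non-convex CFL in terms of memory, clients, rounds, local steps and heterogeneity. With identical clients and enough local steps, a federation has effective memory $m\min\{N,T^2\}$. Random replay attains this, and no other summary improves on it in the worst case.

The lower bounds concern worst-case losses in high dimension, and their constants are not optimized. They treat the past data information-theoretically, but the current task only through first-order queries. It remains open to allow clients to read the current task in full, and to remove the logarithm in the convex bound.

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
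- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- K.-M. Chung, K.-Y. Ho and X. Sun. On the hardness of massively parallel computation. *SPAA*, 2020.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. K. Keshri, N. Shah and R. Prasad. On the convergence of continual federated learning using incrementally aggregated gradients. *AISTATS*, 2025.
- J. Knoblauch, H. Husain and T. Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.
- J. D. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.
- A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
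- T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.
- L. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.
- N. Shah, N. K. R. Somireddy, Z. Shaban, R. Prasad and B. N. Bharath. Federated continual learning as a distributed drift-plus-penalty control problem. arXiv:2608.21539, 2026.
- M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.
- J. Wang, W. Wang and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.
- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
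- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.
- L. Xu and J. Li. Historical gradient reconstruction for adaptive federated continual learning. arXiv:2611.38490, 2026.
- K. Zhou, F. Shang and J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. *ICML*, 2018.

---

# Supplementary Material

## A PROOFS AND EXTENDED DISCUSSIONS

### A.1 Essential Lemmas and Proofs

We first record two standard estimates for random signs.

**Lemma 7.** *Let $X$ be a uniform sign vector and $\mathcal A$ an affine subspace of codimension $\nu\ge1024$. Then*
$$
\Pr\big[\operatorname{dist}(X,\mathcal A)\le\sqrt\nu/2\big]\le4e^{-\nu/256}.
$$

*Proof.* The function $Z=\operatorname{dist}(X,\mathcal A)$ is convex and 1-Lipschitz in $X$. Talagrand's inequality (1996, Theorem 6.6) states that such a function, with median $\mu$, satisfies $\Pr[|Z-\mu|\ge t]\le4e^{-t^2/16}$. Integrating gives $\mathbb E(Z-\mu)^2\le64$. Since $X$ has identity covariance, $\mathbb EZ^2\ge\nu$. Hence $\mu\ge\sqrt\nu-8\ge3\sqrt\nu/4$. Take $t=\sqrt\nu/4$. ∎

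Taking $\mathcal A$ to be a point shows that, for $p\ge1024$, if $x$ is independent of a uniform $c_s\in\mathcal Q$, then
$$
\Pr\big[\|x^s-o_s\|\le2r\big]\le\Pr\big[\|\xi^s-c_s\|\le\tfrac12\big]\le4e^{-p/256}.\tag{3}
$$

**Lemma 8.** *A uniform $q\times q$ sign matrix $X$ satisfies $\|X\|\le8\sqrt q$ with probability at least $1-e^{-3q}$.*

*Proof.* The unit sphere has a $1/4$-net of size at most $9^q$, and $\|X\|\le2\max\langle u,Xv\rangle$ over pairs from this net. By Hoeffding's inequality, the maximum exceeds $4\sqrt q$ with probability at most $81^qe^{-8q}\le e^{-3q}$. ∎

### A.2 Proofs of the Upper Bounds

**Proof of Theorem 1.** First ignore the limit on buffer size. Let $V_k=\sum_{j<S}\mathbb E\|v_{k,j}\|^2$ and $V=\sum_kV_k$. With $i=i_k$,
$$
v_{k,j}-\nabla h(y_{k,j})=\big[a_k-\nabla f(x_k)\big]+\big[\nabla(h_i-h)(y_{k,j})-\nabla(h_i-h)(x_k)\big]+e_{k,j},
$$
where $e_{k,j}$ is the sum of the centered errors of the first $j$ local batches. Each batch is independent of the points at which it is evaluated, so the first and third terms are martingales. We sum the second moment of each term over the $KS$ pairs $(k,j)$.

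- The first term has second moment at most
$$\frac{L^2}{KS^2}\sum_{k'}\mathbb E\|x_{k'+1}-x_{k'}\|^2\le\frac{L^2\gamma^2V}{KS}.$$
Its total is at most $L^2\gamma^2V$.
- The second has second moment at most $\delta^2\gamma^2jV_k$. Since $\delta(S-1)\le L$, its total is at most $L^2\gamma^2V$.
- The third has second moment at most $L^2\gamma^2V_k/S$. Its total is at most $L^2\gamma^2V$.

Therefore
$$
\sum_{k,j}\mathbb E\|v_{k,j}-\nabla h(y_{k,j})\|^2\le9L^2\gamma^2V=\tfrac9{25}V.
$$
Since $h$ is $2L$-smooth,
$$
h(y-\gamma v)\le h(y)-\tfrac\gamma2\|\nabla h(y)\|^2-\tfrac\gamma2(1-2L\gamma)\|v\|^2+\tfrac\gamma2\|v-\nabla h(y)\|^2 .
$$
Here $1-2L\gamma=3/5>9/25$. Summing over all steps gives $\mathbb E\|\nabla h(\hat x)\|^2\le10L\Delta/(KS)$.

Now consider the buffer limit. Because $K^2S^2\le Nm/4$, a client's local batches contain at most $\lceil K/N\rceil S^2\le m/2$ examples. Its tracking load is binomial with mean at most $m/4$. By Chernoff's bound, some tracking load exceeds $m/2$ with probability at most $Ne^{-m/12}$. This is at most $1/\sqrt{Nm}$, since $e^{-m/24}\le(2N)^{-3/2}$ and $e^{-m/24}\le2.2/\sqrt m$.

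On overflow, the output satisfies $\|\nabla h(x_0)\|^2\le4L\Delta$. The total error is thus at most $10L\Delta/(KS)+4L\Delta/\sqrt{Nm}$. The theorem follows from
$$
\frac1{KS}\le\max\Big\{\frac3{TS},\frac4{\sqrt{Nm}}\Big\},\qquad \frac1S\le\max\Big\{\frac1E,\frac4{\sqrt m},\frac\delta L\Big\}.\qquad∎
$$

**Proof of Theorem 2.** Put $\bar L=2L$, $h^*=\min h$ and $h_z=\ell(\cdot,z)+g$. For every past example $z$, the function $h_z$ is convex, $\bar L$-smooth and minimized at $x^*$. Hence
$$
\mathbb E_z\|\nabla h_z(w)\|^2\le2\bar L\,(h(w)-h^*).\tag{4}
$$

*The algorithm.* Each client stores $m$ independent uniform examples and is used in at most one round. Let $K\ge0$ be the largest integer with $2K+1\le\min\{T,\sqrt N\}$.

First, one client runs $m$ steps of SGD on $h_z$ from $x_0$, with step size $1/(2\bar L)$. Let $w_0$ be the average of the query points. By (4), a step at $x$ decreases the expected squared distance to $x^*$ by at least $(h(x)-h^*)/(2\bar L)$. Thus $\mathbb Eh(w_0)-h^*\le4LR^2/m$.

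Epoch $k=0,\dots,K-1$ uses $\tau=\tau_k=4/(k+8)$ and $w=w_k$. In one round, $3K$ unused clients average $\nabla h_z(w)$ over their buffers. Write the result as $\nabla h(w)+e$. In the next round, another unused client, with examples $z_0,\dots,z_{m-1}$, computes
$$
y_j=(1-\tau)w+\tau\zeta_j,\qquad
\zeta_{j+1}=\zeta_j-\frac{G_j+e}{3\bar L\tau},
$$
where $G_j=\nabla h_{z_j}(y_j)-\nabla h_{z_j}(w)+\nabla h(w)$. It returns $w_{k+1}=\frac1m\sum_{j=1}^my_j$. The sequence $\zeta$ starts at $x_0$ and continues across epochs. The output is $w_K$. This takes $2K+1\le T$ rounds and $1+K+3K^2\le N$ clients.

*One step.* Let $D_j=h(w)-h(y_j)-\langle\nabla h(y_j),w-y_j\rangle\ge0$. Given the past, $G_j$ has mean $\nabla h(y_j)$ and variance at most $2\bar LD_j$. Smoothness and Young's inequality give
$$
h(y_{j+1})\le h(y_j)+\tau\langle G_j,\zeta_{j+1}-\zeta_j\rangle+\frac{\|G_j-\nabla h(y_j)\|^2}{4\bar L}+\frac{3\bar L\tau^2}2\|\zeta_{j+1}-\zeta_j\|^2 .
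$$
With $\rho_j=\|\zeta_j-x^*\|^2$, the update gives
$$
\tau\langle G_j+e,\zeta_{j+1}-x^*\rangle=\tfrac32\bar L\tau^2\big(\rho_j-\rho_{j+1}-\|\zeta_{j+1}-\zeta_j\|^2\big).
$$
Also $\tau(x^*-\zeta_j)=\tau(x^*-y_j)+(1-\tau)(w-y_j)$ and $D_j/2\le(1-\tau)D_j$. Combining these facts with convexity,
$$
\mathbb Eh(y_{j+1})\le\mathbb E\Big[\tau h^*+(1-\tau)h(w)+\tfrac32\bar L\tau^2(\rho_j-\rho_{j+1})-\tau\langle e,\zeta_{j+1}-x^*\rangle\Big].
$$

To bound the last term, run the same epoch with $e=0$. Conditionally on the start of the epoch, those iterates are independent of $e$, which has mean zero. Each update is non-expansive in $\zeta_j$, so the two runs differ by at most $m\|e\|/(3\bar L\tau)$. By (4), the last term has expectation at most
$$
\frac{m}{3\bar L}\mathbb E\|e\|^2\le\frac2{9K}\,\mathbb E[h(w)-h^*]\le\frac\tau2\,\mathbb E[h(w)-h^*].
$$

*Telescoping.* Let $\epsilon_k=\mathbb Eh(w_k)-h^*$, and let $\bar\rho_k$ be the expected value of $\rho$ at the start of epoch $k$. Averaging over $j$,
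$$
\frac{\epsilon_{k+1}}{\tau_k^2}\le\frac{(k+6)(k+8)}{16}\,\epsilon_k+\frac{3L}m(\bar\rho_k-\bar\rho_{k+1}).
$$
The coefficient of $\epsilon_k$ equals 3 for $k=0$ and is at most $\tau_{k-1}^{-2}$ afterwards. Hence $\epsilon_K\le240LR^2/(m(K+7)^2)$, which also holds for $K=0$. Finally, $K+7\ge\frac12\min\{T,\sqrt N\}$. ∎

**Finite precision.** Normalize $L=\Delta=1$ or $L=R=1$. In both algorithms a client receives at most three vectors per round. They are built from $\nabla h(x_0)$, gradient differences and, in the convex case, gradients that vanish at $x^*$. The number of operations and their Lipschitz constants are bounded in terms of $N$ and $m$ alone. The same is therefore true of the norms of these vectors and of the sensitivity of the output to perturbing them.

A ball of radius $\rho$ has an $\epsilon$-net of size $(1+2\rho/\epsilon)^d$. So for some $\beta_0(N,m)$, rounding to $\beta_0d$ bits changes the error by at most $1/(Nm)$, which is smaller than either bound.

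### A.3 Proofs of the Non-Convex Lower Bound

**Proof of Lemma 3.** Fix $\Phi$, and call $c$ *solved* if $\|\Phi(c)-Wc\|\le1/64$. Let $k=p/2$. Call a tuple $(c_1,\dots,c_k)$ *spread* if each vector is at distance at least $1/3$ from the span of its predecessors.

*A fixed spread tuple is rarely solved.* Let $C$ be the matrix with these columns, with singular values $\sigma_1\ge\dots\ge\sigma_k$. Then $\prod_i\sigma_i\ge3^{-k}$ and $\sum_i\sigma_i^2=k$. By the AM–GM inequality, the largest $k/2$ singular values have product at most $2^{k/4}$. Thus $\sigma_{k/2}\ge1/(9\sqrt2)>1/13$.

Let $U$, $\Sigma$ and $V$ contain the top $k/2$ singular triples, so that $CV\Sigma^{-1}=U$. Let $Y$ have columns $\Phi(c_i)$. If every $c_i$ is solved, then
$$
\|WU-YV\Sigma^{-1}\|_F\le13\|WC-Y\|_F\le\tfrac{13}{64}\sqrt k .
$$
Since $U$ has orthonormal columns, the sign matrix $\sqrt p\,W$ then lies within $\frac{13}{64}\sqrt{kp}\le p/4$ of a fixed affine subspace of codimension $p^2/4$. By Lemma 7, this has probability at most $4e^{-4c_0p^2}$.

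*A successful map solves many spread tuples.* Suppose $W$ is such that a uniform $c$ is solved with probability greater than $\kappa=e^{-c_0p}$. Draw $c_1,\dots,c_k$ independently. By Lemma 7, each is within $1/3$ of the preceding span with probability at most $4e^{-p/512}$, which is at most $\kappa/2$ for large $p$. So the tuple is spread and entirely solved with probability at least $(\kappa/2)^k$.

Averaging over $W$ and the tuple shows that such matrices $W$ have probability at most $4e^{-4c_0p^2}(2/\kappa)^k$. A union bound over the family gives $4\exp(-\frac52c_0p^2+p)=o(1)$. ∎

**Proof of Lemma 4.** The functions $\chi$ and $\phi$, and their first two derivatives, have dimension-free bounds. Each block occurs in at most two links. This proves (a).

Write $f^W=\frac12\sum_s\langle x^s,Ax^s\rangle$, where
$$
A=\begin{pmatrix}I&-\theta W^\top\\-\theta W&I\end{pmatrix}\succeq\tfrac34I .
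$$
Since $f^W\ge0=f^W(0)$ and $-8\le\lambda_s\le0$, part (b) follows.

For (c), take the first $s$ for which $e=x^s-o_s$ has norm greater than $r$. The factor $\chi$ in link $s$ then equals 1. Link $s+1$, if present, contributes a non-negative amount to $\langle\nabla_{x^s}F,e\rangle$, because $\phi\ge0$ and $\langle\nabla\chi(e),e\rangle\le0$.

Put $\bar c=(c_s,0)$ and $a=\langle\bar c,e\rangle=\langle c_s,\xi^s\rangle-1$. We have $\|Ao_s-\bar c\|=\theta^2\|W^\top Wc_s\|\le r/4$ and $|1-\phi'(a)|\le|a|/4$. Therefore
$$
\begin{aligned}
\langle\nabla_{x^s}F,e\rangle&\ge\langle Ae,e\rangle+\langle Ao_s-\bar c,e\rangle+(1-\phi'(a))a\\
&\ge\tfrac34\|e\|^2-\tfrac r4\|e\|-\tfrac14\|e\|^2\ \ge\ \tfrac r4\|e\|.\qquad∎
\end{aligned}
$$

**Rescaling.** Suppose an instance has objective $F$ and $\Lambda$-smooth losses. Given $L'>0$, replace each loss $\varphi$ by $(L'a^2/\Lambda)\varphi(x/a)$, where $L'a^2/\Lambda=\Delta/(8J)$. The new losses are $L'$-smooth and satisfy Assumption 2. The conclusion of Lemma 4(c) becomes
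$$
\|\nabla h\|^2\ge\frac{r^2}{128}\cdot\frac{L'\Delta}{\Lambda J}.\tag{5}
$$

**Proof of Theorem 5(i).** Set
$$
J=T+1,\quad n=2^{14}m,\quad p=nq,\quad d=2Jp,\quad b=2p^2/n,
$$
with $q$ large. Below, $o(1)$ refers to $q\to\infty$ and is uniform over algorithms.

*The instance.* View $W$ as an $n\times n$ array of $q\times q$ blocks. Let $W_j$ keep the blocks in positions $(a,a+j\bmod n)$ and be zero elsewhere, so $\sum_jW_j=W$. Example $z_j$ lists $j$ and the $p^2/n$ signs of $W_j$, which fit in $b$ bits. Its loss is
$$
\ell(x,z_j)=\sum_{s=1}^J\Big(\tfrac12\|x^s\|^2-\theta n\langle\eta^s,W_j\xi^s\rangle\Big)
$$
if $\|W_j\|\le8/\sqrt n$. All other strings have loss zero. Every loss in this public family is $2\sqrt n$-smooth and has zero gradient at $x_0$.

Call $W$ *valid* if $\|W\|\le8$ and $\|W_j\|\le8/\sqrt n$ for all $j$. The norm of $W_j$ is the largest norm of its blocks. By Lemma 8, $W$ is valid with probability at least $1-e^{-3p}-n^2e^{-3q}$.

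Give every client the dataset $\{z_1,\dots,z_n\}$, whose average loss is $f^W$ when $W$ is valid. Give every client the current loss $\sum_s\lambda_s$, with $c_1,\dots,c_J$ independent and uniform in $\mathcal Q$.

*The truncated run.* Fix the algorithm's random bits. Consider the run in which queries in round $t$ are answered using only $\lambda_1+\dots+\lambda_t$. The states at the start of round $t$ depend only on $W,c_1,\dots,c_{t-1}$, even if the server knows $W$. We claim that, with probability $1-o(1)$, every query $x$ in every round $t$ satisfies
$$
\|x^s-o_s\|>2r\qquad\text{for all }s\ge t.\tag{6}
$$

For $s>t$, the query is independent of $c_s$, so (3) applies.

For $s=t$, define the *label* of a query to consist of the round, the client, the query number, the client's $M$-bit state, and the pairs $(c_j,Wc_j)$ for $j<t$. The query is determined by its label and $c_t$. Each label thus defines a map $\Phi:c_t\mapsto\eta^t/\theta$, and the family of these maps does not depend on $W$.

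Each coordinate of $Wc_j$ takes at most $p+1$ values. The logarithm of the number of labels is therefore at most
$$
\ln(TNE)+mb+\beta d+Jp\ln(2p+2)=\tfrac12c_0p^2+o(p^2).
$$
So Lemma 3 applies. Condition on a matrix $W$ satisfying its conclusion, and on $c_1,\dots,c_{t-1}$. The actual label is then fixed, while $c_t$ is uniform. If $\|x^t-o_t\|\le2r$, then $\|\Phi(c_t)-Wc_t\|\le2r/\theta=1/64$. This has probability at most $e^{-c_0p}$. A union bound over the $TNE$ queries and $J$ blocks proves (6).

*Conclusion.* Under (6), every omitted link vanishes near every query. By induction over the queries, the true and truncated runs coincide. The truncated output is independent of $c_J$, so by (3) it satisfies $\|\hat x^J-o_J\|>r$ with probability $1-o(1)$.

Choose $q$ so that all failure probabilities sum to at most $1/2$. Averaging gives a valid instance on which Lemma 4(c) applies with probability at least $1/2$ over the algorithm's random bits. Now use (5) with $L'=L$ and $\Lambda=\max\{\Lambda_0,2\sqrt n\}=O(\sqrt m)$. ∎

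### A.4 Proof of the Convex Lower Bound

**Proof of Theorem 5(ii).** Set
$$
\omega=\lceil\log_2(4NT)\rceil,\quad J=T\omega+1,\quad \vartheta=\frac1{8J},\quad n=32m .
$$
Let $D$ be a large multiple of $n$. By Hoeffding's inequality, there are unit vectors $u_1,\dots,u_D\in\mathbb R^p$, with $p=O(\vartheta^{-4}\log D)$, whose pairwise inner products have magnitude at most $\vartheta^2/2$.

Let $\bar y$ denote the projection of $y$ onto the unit ball $\mathbb B$, and define
$$
H(y)=\{\alpha:|\langle u_\alpha,\bar y\rangle|>\vartheta\}.
$$
The Gram matrix of the vectors indexed by $H=H(y)$ has norm at most $1+|H|\vartheta^2/2$. Hence $|H|\vartheta^2\le1+|H|\vartheta^2/2$, so $|H(y)|\le2/\vartheta^2$.

*The instance.* Again write $x^s=(\xi^s,\eta^s)$ for $s\le J$. Partition $[D]$ into equal parts $V_1,\dots,V_n$, and draw a uniform permutation $\pi$ of $[D]$. Example $z_j$ lists $j$ and $\pi|_{V_j}$, which fit in $b=2(D/n)\lceil\log_2D\rceil$ bits. Its loss is $\frac12\sum_s\operatorname{dist}(x^s,\mathcal K_j)^2$, where
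$$
\mathcal K_j=\{(\xi,\eta):\langle u_\alpha,\xi\rangle-\langle u_{\pi(\alpha)},\eta\rangle\le2\vartheta\ \text{ for all }\alpha\in V_j\}.
$$
Other strings have loss zero.

Draw independent uniform addresses $\alpha_1,\dots,\alpha_J\in[D]$. The current loss is a sum of $J$ links. Link 1 is $\frac12(1-\langle u_{\alpha_1},\xi^1\rangle)_+^2$. Link $s\ge2$ is $\frac12\operatorname{dist}((\eta^{s-1},\xi^s),\mathcal K'_s)^2$, where
$$
\mathcal K'_s=\{(\eta,\xi)\in\mathbb B\times\mathbb B:\langle u_{\pi(\alpha_{s-1})},\eta\rangle-\langle u_{\alpha_s},\xi\rangle\le2\vartheta\}.
$$
The links involve disjoint variables, so all losses are convex and 1-smooth. They all vanish at the point with blocks $(u_{\alpha_s},u_{\pi(\alpha_s)})$, whose squared norm is $2J$.

*Missing the last address is costly.* Suppose $\alpha_J\notin H(\xi^J)$. Let $d_s$ be the distance from $x^s$ to the set $\mathcal K_j$ with $\alpha_s\in V_j$, and write link $s$ as $\frac12(d'_s)^2$ with $d_s'\ge0$. Put $a_s=\langle u_{\alpha_s},\xi^s\rangle$ and $a'_s=\langle u_{\pi(\alpha_s)},\eta^s\rangle$. Then
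$$
1-a_1\le d'_1,\quad a_s-a'_s\le2\vartheta+\sqrt2\,d_s,\quad a'_{s-1}-a_s\le2\vartheta+\sqrt2\,d'_s,\quad a_J\le\vartheta+d'_J .
$$
Telescoping gives $1\le4J\vartheta+3\sum_s(d_s+d'_s)$. By Cauchy–Schwarz,
$$
h(x)\ge\frac1{2n}\sum_s\big(d_s^2+(d'_s)^2\big)\ge\frac1{144\,nJ}.\tag{7}
$$

*The truncated run.* Fix the algorithm's random bits. To *close* link $s$ means to replace $\mathcal K'_s$ by $\mathbb B\times\mathbb B$. This changes neither the value nor the gradient at a point with $\pi(\alpha_{s-1})\notin H(\eta^{s-1})$ and $\alpha_s\notin H(\xi^s)$, because the two projections then agree.

In round $t$, give each client a frontier $k$, initially $(t-1)\omega+1$. When it makes a query, increase $k$ by one for as long as $k<t\omega$ and $\pi(\alpha_k)\in H(\eta^k)$. Then answer with all links beyond $k$ closed. The true and truncated runs coincide unless, after such an update, one of the following occurs:

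- a *guess*, meaning that $\alpha_s\in H(\xi^s)$ or $\pi(\alpha_s)\in H(\eta^s)$ for some $s>k$;
- an *overflow*, meaning that $k=t\omega$ and $\pi(\alpha_k)\in H(\eta^k)$.

The event $k<s$, and the query on that event, are determined by $\pi,\alpha_1,\dots,\alpha_{s-1}$. Guesses therefore have total probability at most $4TNEJ/(\vartheta^2D)=o(1)$ as $D\to\infty$.

*Bounding overflows.* Define a label to consist of a client, a stage $k$, the client's state at the start of the corresponding round, and the pairs $(\alpha_s,\pi(\alpha_s))$ for $s<k$. Given a label and an address $\alpha$, simulate that client's round with $\alpha_k=\alpha$ and with the frontier capped at $k$. Let $\Phi(\alpha)$ be the union of the sets $H(\eta^k)$ over its queries. The client can pass stage $k$, or overflow there, only if $\pi(\alpha_k)\in\Phi(\alpha_k)$.

For large $D$, each list has size at most $2E/\vartheta^2\le\sqrt D$, and there are at most $NJ\,2^MD^{2J}\le D^{D/8}$ labels. For a fixed label, revealing the values of $\pi$ one at a time gives
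$$
\Pr_\pi\big[\pi(\alpha)\in\Phi(\alpha)\text{ for at least }D/2\text{ addresses}\big]\le2^D(2/\sqrt D)^{D/2}.
$$
Thus, with probability $1-o(1)$, every label succeeds on at most half of the addresses.

Fix such a $\pi$. The actual label for stage $k$, and the event of reaching that stage, depend only on $\alpha_1,\dots,\alpha_{k-1}$. Each stage is therefore passed with conditional probability at most $1/2$. An overflow requires $\omega$ consecutive successes, so overflows have total probability at most $NT2^{-\omega}\le1/4$.

*Conclusion.* The truncated output is independent of $\alpha_J$. Hence (7) holds for the true output with probability at least $3/4-o(1)$. Average to fix an instance. Then replace each loss $\varphi$ by $La^2\varphi(x/a)$ with $a^2=R^2/(2J)$. With probability at least $1/2$, the excess loss is at least $LR^2/(288nJ^2)$. ∎

### A.5 Proof of the Minimax Rates

**Proof of Theorem 6.** The upper bounds are Theorems 1 and 2 with the rounding argument. Theorem 5 gives the lower bounds that involve both $m$ and $T$. Three terms remain.

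*Total memory.* On an instance with identical clients, one client with $(N+1)M$ bits can simulate the whole federation in one round using $NET$ queries. Apply Theorem 5 with one client, one round and parameters $(N+1)m$, $(N+1)\beta$ and $NET$. This gives the lower bounds $\Omega(L\Delta/\sqrt{Nm})$ and $\Omega(LR^2/(Nm))$, and completes (ii).

For the last two terms, use (2) with $W=0$ and let every example have loss $\frac12\|x\|^2$. In each case we describe a truncated run with two properties: whenever link $s+1$ is omitted from an answer, the query is independent of $c_s$; and the output is independent of $c_J$. For large $p$, (3) and a union bound then give (5) with probability at least $1/2$, as in Section A.3.

*Local steps.* Let $J=ET+1$ and give all links to every client. Answer the $j$-th query of round $t$ using the first $(t-1)E+j$ links. That query is independent of $c_s$ for all $s\ge(t-1)E+j$. Equation (5), with $\Lambda=\Lambda_0$ and $L'=L$, gives $\Omega(L\Delta/(ET))$.

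*Heterogeneity.* Suppose $\delta>0$, and let $J=T+1$. Give the odd links to $\lfloor N/2\rfloor$ clients and the even links to the rest. Weight them so that the average is $\sum_s\lambda_s$. The weights are at most 3.

In round $t$, omit all links beyond $t$. Every query is then independent of $c_s$ for $s>t$. A client holding link $t+1$ does not hold link $t$, so its queries are also independent of $c_t$. Apply (5) with $\Lambda=\Lambda_0$ and $L'=\delta/4\le L$. Each $h_i-h$ is $\delta/2$-smooth, and the error is $\Omega(\delta\Delta/T)$.

Each of the four terms of $\Psi$ is now a lower bound up to a universal constant. The largest is at least $\Psi/4$, which proves (i). ∎
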